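# A short proof that the decomposed linear program of a finite Markov decision process has deterministic vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waserhole, Gayon and Jost (2013) gave a compact linear program for finite continuous-time Markov decision processes whose actions are tuples of sub-actions with additive rates and rewards. Their main theorem says that this program computes the best average reward of a stationary policy, and that its feasible set is the convex hull of the deterministic policies. Their proof returns to the exponentially larger model and quotes the optimality of deterministic policies there. We give a direct proof from one observation: the support of every feasible point contains the support of a deterministic one. No result on Markov decision processes is used, and no unichain assumption is made. The same argument proves their theorem on reduced action spaces and the discounted versions of both theorems.

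**Keywords:** Continuous-time Markov decision process; Action decomposability; Linear programming; Deterministic policy.

## 1 Introduction

Since Manne (1960), Markov decision problems have been solved by Linear Programming (LP) as well as by dynamic programming. For a Continuous-Time Markov Decision Process (CTMDP), the usual LP has one variable for each state and action. This is costly in queueing control, where an action combines separate decisions, one for each type of event (Koole, 1998). Waserhole, Gayon and Jost (2013) call such models action Decomposed CTMDPs (D-CTMDPs) and show that variables indexed by sub-actions are enough. We borrow their running example.

**Example – Dynamic pricing.** *One server handles m classes of clients, each with its own finite buffer. In every state the controller posts one of k prices for each class, which fixes the arrival rate of that class, and assigns the server to a class. There are $mk^m$ actions but only $m(k+1)$ sub-actions.*

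Theorem 1 of Waserhole et al. justifies the smaller program: it is exact, and its feasible set is the convex hull of the deterministic policies. Our contribution is a simpler proof of this theorem, which runs as follows. Take a vertex and, in each state it visits, select sub-actions that it uses. The resulting deterministic policy cannot leave the visited states, so its long-run frequencies vanish wherever the vertex does. A vertex is the only feasible point with that property, so the two coincide. Beyond the fact that a bounded polyhedron is the convex hull of its vertices, everything needed for this theorem is proved below.

The ingredients have a history. For the non-decomposed LP, the existence of deterministic optimal solutions is classical (Wagner, 1960; Derman, 1970; Puterman, 1994). Selecting actions with positive LP variables, and noting that the visited states form a closed set, are standard steps in the multichain theory (Denardo, 1970; Hordijk and Kallenberg, 1979). Finding a pure object inside the support of a fractional one is the scheme of the usual proof of the theorem of Birkhoff (1946) on doubly stochastic matrices. Feinberg and Rothblum (2012) split occupation measures into deterministic ones for total reward, and Marecki et al. (2013) replace polytopes of actions by their vertices in finite-horizon models with affine rewards. None of these ideas is claimed here. Our point is that the support argument applies to the decomposed polytope as it stands, and replaces both the change of model and the optimality theory. Section 3.4 compares it with the other proofs we know.

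Section 2 fixes notation for CTMDPs. Section 3 defines the decomposed LP and proves the main theorem. Section 4 treats reduced action spaces and Section 5 the discounted criterion. An appendix constructs a policy that is optimal from every state, when the optimal gain does not depend on the initial state.

## 2 Continuous-Time Markov Decision Processes

### 2.1 Definition

A CTMDP has a finite nonempty set of states $S$ and a finite nonempty set of actions $A(s)$ in each state $s$. Action $a\in A(s)$ earns reward at rate $h_s(a)$ and causes a transition to $t$ at rate $\lambda_{s,t}(a)\ge 0$. Rewards paid at transitions are included in $h_s(a)$ through their expected rate.

All policies are stationary. A *policy* $p$ gives a probability distribution $p_s$ on $A(s)$ for each $s$. It defines a Markov chain with transition and reward rates

$$\lambda^p_{s,t}=\sum_{a\in A(s)}p_s(a)\lambda_{s,t}(a),\qquad h^p_s=\sum_{a\in A(s)}p_s(a)h_s(a).$$

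A *deterministic* policy $f$ takes a single action $f(s)$ in each state $s$. A probability vector $w$ on $S$ is *stationary* for $p$ if

$$\sum_{u\in S}w_t\lambda^p_{t,u}=\sum_{s\in S}w_s\lambda^p_{s,t},\qquad\forall t\in S. \tag{1}$$

### 2.2 Average reward

The definition of the average reward rests on a textbook fact. *In a finite Markov chain started from any distribution, the expected fractions of time spent in the states converge to a stationary distribution $w$. If the initial distribution is stationary, $w$ is equal to it.*

We recall the reason. If $Q$ is the generator, the stochastic matrices $M_T=\frac1T\int_0^Te^{\tau Q}d\tau$ satisfy $M_TQ=QM_T=(e^{TQ}-\mathrm{Id})/T\to0$. Hence every limit point $M$ satisfies $MQ=QM=0$, and so $MM_T=M_TM=M$. Any two limit points then satisfy $M=MM'=M'$. Finally, $wQ=0$ implies $wM_T=w$.

The average reward, or *gain*, of policy $p$ from the given initial distribution is $\sum_s w_sh^p_s$. Let $g^*$ be the supremum of the gain over all policies and initial distributions. By the fact above,

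$$g^*=\sup\Big\{\sum_{s\in S}w_sh^p_s\ :\ p\text{ a policy},\ w\text{ stationary for }p\Big\}. \tag{2}$$

This is the quadratic program by which Waserhole et al. express $g^*$. They assume that the optimal gain is the same from every initial state, in which case $g^*$ is that common value. We need this assumption only in the appendix.

## 3 Action Decomposed Continuous-Time Markov Decision Processes

### 3.1 Definition

Let $I=\{1,\dots,n\}$. A D-CTMDP is a CTMDP in which $A(s)=A_1(s)\times\dots\times A_n(s)$ and, for $a=(a_1,\dots,a_n)$,

$$\lambda_{s,t}(a)=\sum_{i\in I}\lambda^i_{s,t}(a_i),\qquad h_s(a)=\sum_{i\in I}h^i_s(a_i), \tag{3}$$

with all $\lambda^i_{s,t}(a_i)\ge0$. The elements of $A_i(s)$ are *sub-actions*. A state with fewer than $n$ factors is padded with singletons of zero rate and reward.

A policy is *decomposed* if in each state it draws the $n$ sub-actions independently. Every deterministic policy $f$ is decomposed, and we write $f(s)=(f_1(s),\dots,f_n(s))$.

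### 3.2 LP formulation

The variables are $z=(x,w)$. Here $w_s$ stands for the fraction of time spent in $s$, and $x^i_s(b)$ for the fraction of time spent in $s$ with sub-action $b\in A_i(s)$ selected. Define the *flow* from $s$ to $t$ by

$$F_{s,t}(x)=\sum_{i\in I}\sum_{b\in A_i(s)}\lambda^i_{s,t}(b)\,x^i_s(b).$$

Program (8) of Waserhole et al. then reads as follows.

**Decomposed LP (4)**

$$\max\quad G(z)=\sum_{s\in S}\sum_{i\in I}\sum_{b\in A_i(s)}h^i_s(b)\,x^i_s(b) \tag{4a}$$

$$\text{s.t.}\quad \sum_{u\in S}F_{t,u}(x)=\sum_{s\in S}F_{s,t}(x),\qquad\forall t\in S, \tag{4b}$$

$$\sum_{b\in A_i(s)}x^i_s(b)=w_s,\qquad\forall s\in S,\ \forall i\in I, \tag{4c}$$

$$\sum_{s\in S}w_s=1, \tag{4d}$$

$$x\ge0,\quad w\ge0. \tag{4e}$$

Let $P$ be its feasible set. All coordinates lie in $[0,1]$, so $P$ is a polytope. For a policy $p$, decomposed or not, and a probability vector $w$ on $S$, define

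$$z(p,w)=(x,w),\qquad x^i_s(b)=w_s\sum_{a\in A(s):\,a_i=b}p_s(a).$$

The first lemma only records what the variables mean.

**Lemma 1.** *The points of $P$ are exactly the vectors $z(p,w)$ with $w$ stationary for $p$. Each of them is obtained from a decomposed policy, and $G(z(p,w))=\sum_sw_sh^p_s$.*

*Proof:* Any $z(p,w)=(x,w)$ satisfies (4c)–(4e). By (3), its objective value is $\sum_sw_sh^p_s$ and its flows are $F_{s,t}(x)=w_s\lambda^p_{s,t}$, so (4b) is Equation (1). Conversely, any $(x,w)\in P$ equals $z(p,w)$ for the policy that draws the sub-actions independently with probabilities $x^i_s(b)/w_s$, and takes an arbitrary fixed action where $w_s=0$. □

We call a point of $P$ *deterministic* if it equals $z(f,w)$ for a deterministic policy $f$. By (4c), this is equivalent to $x^i_s(b)\in\{0,w_s\}$ for all $s,i,b$, which is the definition used by Waserhole et al.

### 3.3 Polyhedral results

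For $z=(x,w)\in P$, let $U(z)=\{s:w_s>0\}$, which is nonempty by (4d). A deterministic policy $f$ is a *rounding* of $z$ if

$$x^i_s(f_i(s))>0,\qquad\forall s\in U(z),\ \forall i\in I.$$

Every point of $P$ has a rounding, by (4c).

**Lemma 2.** *Let $f$ be a rounding of $z\in P$, and let $\mu$ be the long-run distribution of its chain started at a state of $U(z)$. Then the deterministic point $y=z(f,\mu)\in P$ is zero in every coordinate where $z$ is zero.*

*Proof:* Let $s\in U(z)$ and $t\notin U(z)$. The flow out of $t$ is zero by (4c), so the flow into $t$ is zero by (4b). The latter is a sum of nonnegative terms that include $\lambda^i_{s,t}(f_i(s))\,x^i_s(f_i(s))$ for every $i$. Hence $\lambda_{s,t}(f(s))=0$.

The chain therefore never leaves $U(z)$, and $\mu$ vanishes outside $U(z)$. So $y$ can be nonzero only in the coordinates $w_s$ and $x^i_s(f_i(s))$ with $s\in U(z)$, and in these $z$ is positive. □

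**Theorem 1** (Waserhole et al., 2013, Theorem 1)**.** *For every D-CTMDP, the polytope $P$ is the convex hull of its deterministic points. LP (4) has value $g^*$, its optimal solutions are the vectors $z(p,w)$ with $(p,w)$ optimal in (2), and one of them is deterministic.*

*Proof:* Let $z$ be a vertex of $P$ and take $y$ as in Lemma 2. The point $z'=z+\varepsilon(z-y)$ satisfies the equations (4b)–(4d). It is nonnegative for small $\varepsilon>0$, because $y$ vanishes wherever $z$ does. Thus $z'\in P$ and

$$z=\frac{1}{1+\varepsilon}\,z'+\frac{\varepsilon}{1+\varepsilon}\,y.$$

Since $z$ is a vertex, $z=y$. Every vertex is therefore deterministic, which proves the first statement. By Lemma 1, $P$ is nonempty and maximizing $G$ over $P$ is problem (2). The maximum is attained at a vertex. □

### 3.4 Benefits of the direct proof

The only earlier proof of Theorem 1 that we know is the original one. It chooses an objective that exposes a given vertex and carries the vertex to the non-decomposed model. There it invokes the theorem that deterministic policies are optimal, and it carries the answer back. The main work lies in the invoked theorem. The proof above needs neither the objective nor the two transfers, and it obtains the optimality of deterministic policies in (2) as a conclusion. The case $n=1$ is an arbitrary finite CTMDP.

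One could instead adapt one of the direct arguments known for the non-decomposed LP.

- *Counting the positive variables of a basic solution* (see Puterman, 1994, Chapter 8). For LP (4), this needs the first half of the proof of Lemma 2, to discard the balance equations of unvisited states, and then a bound on the rank of the remaining system. The count must be redone when the constraints of Section 4 are added.
- *Splitting a randomized policy at one state.* This needs the stationary distribution of a mixture in terms of those of its two components. Luo and Pappas (2026) obtain it from regeneration cycles, under a unichain assumption.

The support argument uses no rank, no formula for stationary distributions and no classification of states. Working without the unichain assumption matters already in the running example.

**Example – Dynamic pricing (several recurrent classes).** *Suppose that $m\ge2$ and that one price turns all clients away, as in the experiments of Waserhole et al. Post this price for every class and always assign the server to class 1. Every state with no client of class 1 is then absorbing, so the model is not unichain. Theorem 1 applies unchanged.*

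## 4 Reduced action spaces

Suppose now that only the actions of a nonempty set $A'(s)\subseteq A(s)$ are allowed in state $s$. Call a policy *admissible* if it uses only allowed actions.

Let $\chi^a$ be the incidence vector of action $a$: its coordinate $(i,b)$ is 1 if $a_i=b$ and 0 otherwise. Write $x_s$ for the vector $(x^i_s(b))_{i,b}$, and set

$$H_s=\operatorname{conv}\{\chi^a:a\in A'(s)\}.$$

By the Minkowski–Weyl theorem (Schrijver, 1986), the convex hull of finitely many points is the solution set of finitely many linear inequalities. So we may write $H_s=\{q:B_sq\le c_s\}$.

**Theorem 2** (Waserhole et al., 2013, Theorem 2)**.** *For any such descriptions of the sets $H_s$, the polytope*

$$P'=\{(x,w)\in P:\ B_sx_s\le w_sc_s,\ \forall s\in S\}$$

*is the convex hull of the points $z(f,w)$ with $f$ deterministic and admissible and $w$ stationary for $f$. The maximum of $G$ on $P'$ is the largest gain over admissible policies and initial distributions.*

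*Proof:* If $p$ is admissible and $w$ is stationary for $p$, then $z(p,w)\in P'$, because $x_s=w_s\sum_ap_s(a)\chi^a\in w_sH_s$. It remains to show that each vertex $z=(x,w)$ of $P'$ comes from an admissible deterministic policy.

For $s\in U(z)$, write $x_s/w_s\in H_s$ as a convex combination of the $\chi^a$ with $a\in A'(s)$, and let $f(s)$ be an action of positive weight. In the other states choose any $f(s)\in A'(s)$. Then $f$ is an admissible rounding of $z$. Let $y=z(f,\mu)\in P'$ be given by Lemma 2.

Every inequality of $P'$ that is tight at $z$ is tight at $y$. For (4e), this is Lemma 2. Consider a row of $B_sx_s\le w_sc_s$ that is tight at $z$.

- If $s\notin U(z)$, both of its sides vanish at $y$.
- If $s\in U(z)$, the same row of $B_sq\le c_s$ is tight at $x_s/w_s$, hence at each $\chi^a$ of positive weight, hence at $\chi^{f(s)}$. Multiplying by $\mu_s$ shows that it is tight at $y$.

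So $z+\varepsilon(z-y)\in P'$ for small $\varepsilon>0$, and $z=y$ as in Theorem 1. □

The constraints $q\ge0$ and $\sum_bq(i,b)=1$ may be left out of $B_sq\le c_s$, since (4c) and (4e) already impose their scaled versions.

**Example – Dynamic pricing (at least one low price).** *Let each class be offered a high price or a low price $\ell$, and require at least one low price. The polytope $\{u\in[0,1]^m:\sum_iu_i\ge1\}$ has integer vertices, since the hyperplane $\sum_iu_i=1$ meets the edges of the cube only at their endpoints. The set $H_s$ is a copy of its product with the simplex of server assignments. By Theorem 2, the requirement is modelled exactly by adding $\sum_{i=1}^mx^i_s(\ell)\ge w_s$ for every state $s$.*

## 5 Discounted reward criterion

Let $\beta>0$ be the discount rate and $\alpha$ the initial distribution. The discounted LP keeps (4a), (4c) and (4e), and replaces (4b) and (4d) by

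$$\beta w_t+\sum_{u\in S}F_{t,u}(x)=\alpha_t+\sum_{s\in S}F_{s,t}(x),\qquad\forall t\in S. \tag{5}$$

For a policy $p$ with generator $Q_p$, the expected discounted times spent in the states form the row vector

$$w^p=\int_0^\infty e^{-\beta\tau}\alpha e^{\tau Q_p}d\tau=\alpha(\beta\,\mathrm{Id}-Q_p)^{-1}.$$

The discounted reward of $p$ is $G(z(p,w^p))$, with $z(p,\cdot)$ given by the same formula as before.

**Corollary 1.** *The feasible set of the discounted LP is the convex hull of the points $z(f,w^f)$ with $f$ deterministic, and its value is the best discounted reward of a policy from $\alpha$. The same holds for admissible policies once the constraints of Theorem 2 are added.*

*Proof:* We use the classical device of replacing discounting by restarts. Add a factor with a single sub-action, of zero reward, that moves from any state to $t$ at rate $\beta\alpha_t$. By (4c) its variable in state $s$ equals $w_s$, so it can be eliminated. Given (4d), Equation (4b) for the enlarged model is Equation (5) with $\beta\alpha$ in place of $\alpha$.

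Summing (5) over $t$ gives $\beta\sum_tw_t=1$. Hence $z\mapsto\beta z$ maps the discounted feasible set onto the polytope $P$ of the enlarged model. It also preserves the homogeneous constraints $B_sx_s\le w_sc_s$. In the enlarged model, Equation (1) reads $w(\beta\,\mathrm{Id}-Q_p)=\beta\alpha$, whose only solution is $\beta w^p$. Theorems 1 and 2 now give the result. □

## A From an LP solution to a policy that is optimal in every state

An LP solution says nothing about the states it does not visit. The next proposition, which is not used above, completes it under the standing assumption of Waserhole et al.

**Proposition 1.** *(a) Every rounding of an optimal solution $z$ of LP (4) has gain $g^*$ from every state of $U(z)$.*

*(b) If the supremum of the gain over policies is the same from all initial states, then some deterministic policy has gain $g^*$ from every state.*

*Proof:* (a) Take $y$ as in Lemma 2, so that the gain in question is $G(y)\le g^*$. Since $z+\varepsilon(z-y)\in P$ for small $\varepsilon>0$ and $z$ is optimal, $G(y)\ge G(z)=g^*$.

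(b) The gain is linear in the initial distribution, so the common supremum is $g^*$. By averaging finitely many optimal solutions, choose an optimal $z$ such that $U=U(z)$ contains $U(z')$ for every optimal $z'$. Draw an arc from $s$ to $t$ whenever $\lambda_{s,t}(a)>0$ for some $a\in A(s)$. Let $W$ be the set of states outside $U$ with no path to $U$. No arc leaves $W$.

Suppose that $W$ is nonempty. Every policy started in $W$ yields a point of the compact set $\{z'\in P:U(z')\subseteq W\}$. By assumption, $G$ has supremum $g^*$ on this set, so the set contains an optimal solution. This contradicts the choice of $U$.

Hence $W$ is empty. Let $f$ be a rounding of $z$ that, in each state outside $U$, gives positive rate to the first arc of a shortest path to $U$. From any state, its chain enters $U$ in finite expected time, and by (a) its gain from then on is $g^*$. □

## References

G. Birkhoff. Tres observaciones sobre el álgebra lineal. *Universidad Nacional de Tucumán, Revista A*, 5:147–151, 1946.

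E. V. Denardo. On linear programming in a Markov decision problem. *Management Science*, 16(5):281–288, 1970.

C. Derman. *Finite State Markovian Decision Processes*. Academic Press, New York, 1970.

E. A. Feinberg and U. G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research*, 37(1):129–153, 2012.

A. Hordijk and L. C. M. Kallenberg. Linear programming and Markov decision chains. *Management Science*, 25(4):352–362, 1979.

G. M. Koole. Structural results for the control of queueing systems using event-based dynamic programming. *Queueing Systems*, 30:323–339, 1998.

J. Luo and N. Pappas. Computing the exact Pareto front in average-cost multi-objective Markov decision processes. arXiv:2604.02196, 2026.

A. S. Manne. Linear programming and sequential decisions. *Management Science*, 6(3):259–267, 1960.

J. Marecki, M. Petrik, and D. Subramanian. Solution methods for constrained Markov decision process with continuous probability modulation. arXiv:1309.6857, 2013.

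M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York, 1994.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986.

H. M. Wagner. On the optimality of pure strategies. *Management Science*, 6(3):268–269, 1960.

A. Waserhole, J.-P. Gayon, and V. Jost. Linear programming formulations for queueing control problems with action decomposability. Preprint, April 26, 2013.
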